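\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib,times}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf 1}
\newcommand{\FI}{\mathit{FI}}
\newcommand{\POFI}{\mathit{POFI}}

\title{Relative Efficiency of Experimental Designs for\\ Partially Observed Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks what fraction of the available Fisher Information is collected by a design for a strongly mixing Partially Observed Markov Decision Process. Existing guarantees are additive, and say little when a parameter is weakly identified. With $K$ hidden states and $l$ controls, we show that no adaptive policy improves on random controls by more than a factor $Cl^{2K-1}$ in any parameter direction. Here $C$ depends only on $K$ and the mixing constant, and the exponent is sharp. We then study the dynamic program of Thorbergsson and Hooker, which uses the last $m$ observations and a fixed prior for the state. For every $m$ there is a model in which its efficiency is zero. If the prior is replaced by a stationary distribution that is differentiated with the rest of the model, the efficiency is at least $1-\varepsilon$ at every horizon once $m$ is of order $K\log(2Kl)+\log(1/\varepsilon)$, for a given mixing constant. A window of length $2K-2$ is necessary. No rank, identifiability or conditioning assumption is made.
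\end{abstract}

\section{Introduction}

When the chain underlying a Hidden Markov Model can be steered, the experimenter faces a Partially Observed Markov Decision Process (POMDP), and the choice of controls decides how much the data reveal about an unknown parameter $\theta$. Designs are ordinarily compared through their efficiency: the Fisher Information that they collect, divided by the most that could have been collected. Our aim is to bound this ratio.

Dynamic programming was applied to the Fisher Information of a fully observed diffusion by \citet{HLR}. For hidden states, \citet{TH} introduced the Partial Observation Fisher Information (POFI), in which each predictive score is computed from a window of $m$ observations and a fixed prior. Under strong mixing they bound the resulting loss over $T$ steps by a multiple of $T^2\rho^{m/2}$ with $\rho<1$, and they compare their policies with random controls by simulation. Near optimality of window policies for ordinary rewards has since been established by \citet{KY} and \citet{GMR}.

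These bounds are all additive. The one for POFI is measured on the scale of the complete data score. The information in the observations can be arbitrarily smaller, since a large change in the hidden dynamics may be almost invisible. An additive bound then gives no guarantee on efficiency, in just the cases where information is scarce. We ask whether the window can be chosen without knowing how well $\theta$ is identified. Behind this lies a more basic question: how much can any design gain over random controls?

The closest earlier results concern short blocks of observations. Two $K$ state models that agree on all input and output strings of length $2K-1$ agree on all strings \citep{Paz}. Without controls, \citet{Douc} shows that the limiting Fisher Information is nonsingular exactly when that of some finite block is. Neither statement is quantitative. \citet{AGN} bound the Kullback--Leibler rate between two Hidden Markov Models by a multiple of the squared distance between their laws on three consecutive observations. Their models have two states, no controls, emission probabilities bounded below and a small second eigenvalue. We need a comparison of this kind for any $K$, uniformly over feedback policies.

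We proceed in three stages. We first prove such a comparison and deduce that the gain over random controls is bounded (Section \ref{sec:random}). We then show that, after a change of prior, the truncation error in POFI is a small fraction of the information from random controls. This gives efficiency bounds for the dynamic program and for functions of the information matrix (Sections \ref{sec:pofi}--\ref{sec:criteria}). Finally, two examples show that the change of prior is needed, that our exponent is sharp, and that the window must grow linearly in $K$ (Section \ref{sec:examples}).

The main device is to restart the chain at random times, by the splitting method of \citet{Nummelin} and \citet{AN}. We restart it from its own initial distribution, so that the law of the stretches between restarts is determined by the law of the observations. Revealing the restart times then multiplies the information by a bounded factor, whereas revealing the states need not. Single stretches are handled by a refinement of a matrix inequality of \citet{Bochi}. The theorems are proved in the appendices.

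\section{Framework and Assumptions}\label{sec:framework}

The hidden state $x_t$ takes $K$ values, the control $u_t$ takes $l$ values, and the observation $y_t$ takes finitely many values. We call $a_t=(u_{t-1},y_t)$ a letter and write $h_t=a_{1:t}$ for the history. For $a=(u,y)$ let
\[
M_a(x,x')=p(x_t=x',\,y_t=y\mid x_{t-1}=x,\,u_{t-1}=u,\theta).
\]
\citet{TH} take $M_a(x,x')=p(x'|x,u)p(y|x')$. Any of our models can be put in that form by storing $y_t$ in the state.

Let the row vector $\nu$ be the law of $x_0$. For words $w=a_1\cdots a_n$ and $h$, set
\[
M_w=M_{a_1}\cdots M_{a_n},\qquad P(w)=\nu M_w\one,\qquad P(w|h)=P(hw)/P(h).
\]
Words of probability zero are ignored. A policy $\pi$ may randomize and may use the whole history. The law of $h_n$ is $\pi(w)P(w)$, where $\pi(w)$ is the product of the probabilities with which the controls in $w$ are chosen. Policies may be tuned to the value of $\theta$ under study, but are held fixed when we differentiate. The Fisher Information is
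\[
\FI_T(\pi)=E_\pi\sum_{t=1}^T s_ts_t^\top,\qquad s_t=\nabla_\theta\log P(a_t|h_{t-1}).
\]
We write $\pi_0$ for the policy that draws controls independently and uniformly, and $A\preceq B$ when $B-A$ is positive semidefinite. The letter $c$ denotes an absolute constant, not always the same one.

\begin{assumption}[Strong mixing]\label{as:mix}
There is $\sigma\in(0,1]$ such that, at $\theta$, $M_a(x,x')\ge\sigma M_a(\tilde x,x')$ for all $a,x,\tilde x,x'$.
\end{assumption}

This follows from Assumption 1 of \citet{TH}, with $\sigma=1-\rho$.

\begin{assumption}\label{as:reg}
The parameter ranges over an open subset of $\mathbb R^p$, the $M_a$ are differentiable at $\theta$, and $\nu=\nu_\theta$ is the stationary law of the state under $\pi_0$.
\end{assumption}

Thus the system has been running under random controls when recording begins. By Assumption \ref{as:mix}, the stationary law of $l^{-1}\sum_aM_a$ is unique near $\theta$ and differentiable at $\theta$. Both it and its derivative are found by solving linear equations.

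\subsection{Comparison with Random Controls}\label{sec:random}

\begin{theorem}\label{th:gain}
Under Assumptions \ref{as:mix} and \ref{as:reg}, for every $T$ and every policy $\pi$,
\[
\FI_T(\pi)\preceq(2K/\sigma)^{cK}\,l^{2K-1}\,\FI_T(\pi_0).
\]
\end{theorem}

The factor does not involve the number of possible observations, the smallest probability in the model, the size of the derivatives, or the eigenvalues of the information matrix. Section \ref{sec:register} shows that the power of $l$ cannot be lowered.

Theorem \ref{th:gain} rests on a statement that is not local in the parameter. For two models with word probabilities $P$ and $Q$, define
\[
H_n^2(\pi)=\sum_{|w|=n}\pi(w)\big(\sqrt{P(w)}-\sqrt{Q(w)}\big)^2,\qquad \delta^2=\max_{\mathbf u}H_{2K-1}^2(\mathbf u),
\]
where $\mathbf u$ ranges over fixed sequences of $2K-1$ controls.

\begin{theorem}\label{th:hell}
Let two $K$ state models satisfy Assumption \ref{as:mix}, with arbitrary initial laws. For every $T$ and every policy $\pi$,
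\[
H_T^2(\pi)\le(2K/\sigma)^{cK}\,T\delta^2 .
\]
\end{theorem}

Theorems \ref{th:hell} and \ref{th:gain} are proved in Appendices \ref{app:restart} and \ref{app:fisher} respectively.

\subsection{Partial Observation Fisher Information}\label{sec:pofi}

Let $W_t$ consist of the last $\min(m,t)$ letters of $h_t$, and set
\[
\POFI_{T,m}(\pi)=E_\pi\sum_{t=1}^T\hat s_t\hat s_t^\top,\qquad
\hat s_t=\nabla_\theta\log P(a_t|W_{t-1})=\nabla_\theta\log\frac{\nu_\theta M_{W_{t-1}}M_{a_t}\one}{\nu_\theta M_{W_{t-1}}\one}.
\]
The derivative acts on $\nu_\theta$ as well as on the matrices. \citet{TH} place a prior that does not depend on $\theta$ at the start of the window, and we call this the \emph{fixed prior} version. Their window also contains the observation made at the time the prior is placed, which we omit. Stationary window likelihoods are familiar in estimation \citep{Azzalini,Ryden}. Here they make the truncation error scale with the information.

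\begin{theorem}\label{th:pofi}
Let Assumptions \ref{as:mix} and \ref{as:reg} hold, let $0<\varepsilon<1$, and suppose that
\begin{equation}\label{eq:m}
m\ge\frac c\sigma\Big(K\log\frac{2Kl}\sigma+\log\frac1\varepsilon\Big).
\end{equation}
Then for every $T$ and every policy $\pi$,
\[
-\varepsilon\,\FI_T(\pi_0)\preceq\POFI_{T,m}(\pi)-\FI_T(\pi)\preceq\varepsilon\,\FI_T(\pi_0).
\]
\end{theorem}

The proof is in Appendix \ref{app:score}.

\subsection{A Dynamic Program}\label{sec:dp}

Let $\theta$ be scalar, and let $W\oplus a$ be the window obtained by appending $a$ to $W$ and keeping at most the last $m$ letters. With our choice of prior, the POFI dynamic program is $V_0=0$ and
\begin{equation}\label{eq:dp}
V_n(W)=\max_u\sum_{y}P(a|W)\Big\{\big(\partial_\theta\log P(a|W)\big)^2+V_{n-1}(W\oplus a)\Big\},\qquad a=(u,y).
\end{equation}
Let $\pi_m^*$ choose $u_t$ to attain the maximum in $V_{T-t}(W_t)$. The recursion truncates both the rewards and the transition probabilities. The next result accounts for both errors.

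\begin{theorem}\label{th:dp}
Under the hypotheses of Theorem \ref{th:pofi}, for every $T$,
\[
\FI_T(\pi_m^*)\ge(1-\varepsilon)\sup_\pi\FI_T(\pi).
\]
\end{theorem}

One window length therefore serves all horizons and all models with given $K$, $l$ and $\sigma$. The proof is in Appendix \ref{app:dp}.

\subsection{Other Design Criteria}\label{sec:criteria}

\citet{TH} anticipate that truncation can also be used for functions of the whole information matrix. Theorem \ref{th:pofi} gives this for the stationary prior, however close the matrix is to being singular. Let $\Phi\ge0$ be increasing for $\preceq$ and positively homogeneous of degree one on positive semidefinite matrices. Examples are $(\det A)^{1/p}$, the least eigenvalue, and the nuisance parameter criterion $\lim_{\eta\downarrow0}1/[(A+\eta I)^{-1}]_{11}$. Let $\pi^\varepsilon$ be the policy that, after one coin toss, follows $\pi_0$ with probability $\varepsilon$ and $\pi$ otherwise.

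\begin{corollary}
Under the hypotheses of Theorem \ref{th:pofi}, if $\hat\pi$ maximizes $\Phi(\POFI_{T,m}(\cdot))$, then
\[
\Phi(\FI_T(\hat\pi^\varepsilon))\ge(1-\varepsilon)^2\sup_\pi\Phi(\FI_T(\pi)).
\]
\end{corollary}

\begin{proof}
Both matrices are linear in the weights $\pi(w)$. Theorem \ref{th:pofi}, applied to $\pi$ and $\pi_0$, therefore gives $\FI_T(\pi^\varepsilon)\succeq(1-\varepsilon)\POFI_{T,m}(\pi)$ and $\POFI_{T,m}(\pi^\varepsilon)\succeq(1-\varepsilon)\FI_T(\pi)$ for every $\pi$. Use the first inequality for $\hat\pi$, then the optimality of $\hat\pi$, then the second.
\end{proof}

\section{Discrete Examples}\label{sec:examples}

Both examples have binary observations and are evaluated at $\theta=0$. They satisfy Assumptions \ref{as:mix} and \ref{as:reg}, and $\sigma$ can be brought as close to one as we wish by taking $\lambda$ small.

\subsection{Two state example}

\begin{proposition}\label{pr:fixed}
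For every $m$ there is a model with $K=l=2$ in which, for every $T\ge1$, the fixed prior dynamic program collects no information, while $\sup_\pi\FI_T(\pi)$ is a positive multiple of $T$. The fixed prior can be taken equal to the true stationary law.
\end{proposition}

\begin{proof}
Let $x,y\in\{-1,1\}$, $u\in\{0,1\}$, $0<\lambda\le1/4$ and $\nu_\theta(x)=(1+\theta x)/2$. Define
\begin{align*}
M_{0,y}(x,x')&=\tfrac12\nu_\theta(x')\{1+\lambda y(x-\theta)\}+\tfrac14\lambda(x-\theta)x',\\
M_{1,y}(x,x')&=\tfrac12\nu_\theta(x')\{1+\lambda^{m+2}\theta y\}.
\end{align*}
At $\theta=0$ all entries lie between $(1-2\lambda)/4$ and $(1+2\lambda)/4$. Every $\nu_\theta M_a$ is proportional to $\nu_\theta$, so this is the stationary law and the filter never leaves it. Control $0$ produces fair coin tosses for every $\theta$. Each use of control $1$ yields information $\lambda^{2m+4}$.

Now start each window from $\nu_0$, whatever the value of $\theta$. If the filter has mean $\theta+e$, control $0$ gives $y$ with probability $(1+\lambda ye)/2$ and replaces $e$ by $\lambda e/(1+\lambda ye)$. The window starts at $e=-\theta$, so after $j$ uses of control $0$ we have $e=-\lambda^j\theta+O(\theta^2)$. The reward for control $0$ is thus $\lambda^{2j+2}\ge\lambda^{2m+2}$ if the window consists of $j$ such uses, and zero if it contains control $1$. The reward for control $1$ is $\lambda^{2m+4}$. Always using control $0$ earns the largest possible reward at every step, and is the only optimal choice. Its Fisher Information is zero.
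\end{proof}

Storing $y$ in the state gives a four state example in the exact format of \citet{TH}. Their additional leading observation changes nothing, because it is independent of $x$ under the stationary prior. The model depends on $m$, so there is no conflict with their additive bound. What fails is any rule that chooses $m$ from the dimensions and the mixing constant alone.

\subsection{A hidden shift register}\label{sec:register}

\begin{proposition}\label{pr:sharp}
For all $K\ge2$ and $l\ge3$ there is a model in which $\sup_\pi\FI_T(\pi)$ grows linearly in $T$ and
\[
\liminf_{T\to\infty}\frac{\sup_\pi\FI_T(\pi)}{\FI_T(\pi_0)}\ge\frac{l^{2K-1}}{4K-2}.
\]
In this model, $\FI_T(\pi_m^*)$ is bounded in $T$ whenever $m\le2K-3$.
\end{proposition}

\begin{proof}
Put $r=K-1$ and take $0<\lambda\le1/(4K)$. Let $\bar\nu$ be the uniform law and $e_0,\dots,e_{r-1}$ an orthonormal basis of the row vectors with sum zero. Set
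\[
Z_\theta=\sum_{i=0}^{r-2}e_i^\top e_{i+1}+(1+\theta)e_{r-1}^\top e_0 .
\]
The control \emph{load} has transition matrix $\one(\bar\nu+\lambda e_0)$, and \emph{shift} has $\one\bar\nu+\lambda Z_\theta$. All other controls, one of which is \emph{read}, have $\one\bar\nu$. Given the old state $x$, the observation $y=\pm1$ is independent of the new state. Its mean is $\lambda e_{r-1}(x)$ under read and zero otherwise.

The filter depends on the controls alone. After a load and $j$ shifts it equals
\[
\bar\nu+\lambda^{j+1}(1+\theta)^{\lfloor j/r\rfloor}e_{j\bmod r}.
\]
A read then has mean zero unless $j+2=n_q:=(q+1)r+1$ for some $q\ge0$. In that case its mean is $\lambda^{n_q}(1+\theta)^q$ and its information is $I_q=q^2\lambda^{2n_q}/(1-\lambda^{2n_q})$. The only other informative observation is a read preceded by nothing but shifts, say $i$ of them. As $\nu_\theta=\bar\nu+\sum_{j\ge0}(\lambda/l)^{j+1}e_0Z_\theta^j$, its mean is
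\begin{equation}\label{eq:first}
\lambda^{i+1}\sum_{j\ge0}(\lambda/l)^{j+1}e_0Z_\theta^{i+j}e_{r-1}^\top .
\end{equation}
Its information is positive and bounded in $i$, and there is at most one such read.

Note that $I_0=0$ and $n_1=2K-1$. Repeating a load, $2K-3$ shifts and a read gives information at rate $I_1/n_1$. Random controls give the rate $\sum_{q\ge1}l^{-n_q}I_q\le2l^{-n_1}I_1$. This proves the first claim.

Now let $m\le2K-3$. A window containing a control other than shift ends in at most $2K-4$ shifts, so every reward from it is zero. Apart from at most one early read, \eqref{eq:dp} therefore rewards only a read after $m$ shifts, by a fixed positive amount determined by \eqref{eq:first}. Since rewards depend only on controls, $\pi_m^*$ follows a control sequence of largest total reward. A sequence with $k$ loads contains at most $(T-k)/(m+1)$ such reads, while $\lfloor T/(m+1)\rfloor$ are attainable. Hence $\pi^*_m$ uses a number of loads that is bounded in $T$, and each load leads to at most one informative read.
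\end{proof}

\section{Discussion}

Under strong mixing, the largest possible benefit of design over random controls is of order $l^{2K-1}$ for fixed $K\ge2$ and $\sigma<1$. Nearly all of the available information is collected by a window policy whose length can be chosen in advance. Some mixing is needed for the first conclusion: if one control sends the state to an absorbing and uninformative value, random controls collect only bounded information. The practical consequence of the second is a small change to the POFI algorithm, which is to differentiate the stationary prior.

For fixed $l\ge3$, $\sigma<1$ and $\varepsilon$, the window needed in the worst case lies between $2K-2$ and $O(K\log K)$. We have not closed this gap, and our constants are too large to suggest a numerical value of $m$. The sharpness of the exponent refers to the framework of Section \ref{sec:framework}, where an observation may depend on the control. Our designs are local in $\theta$ and assume a stationary start. For nonlinear matrix criteria we have justified the truncated objective, but have not given an algorithm for maximizing it.

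\appendix

\section{Identities and Proofs}

Throughout this appendix $C$ denotes a quantity bounded by $(2K/\sigma)^{cK}$, which may change from line to line. We set $\rho=1-\sigma$ and $\tau=\sigma/2$.

\subsection{Consequences of mixing}

By Assumption \ref{as:mix}, any two entries of $M_w\one$ are within a factor $\sigma$ of each other. Hence for every probability vector $b$ and every $w=a_1\cdots a_n$,
\begin{equation}\label{eq:compare}
\sigma P(w)\le bM_w\one\le\sigma^{-1}P(w),\qquad \sigma^n\prod_iP(a_i)\le P(w)\le\sigma^{-n}\prod_iP(a_i).
\end{equation}
The first pair of bounds applies in particular to $P(w|h)$, and implies the second. We also use the following standard form of forgetting \citep[Section 4.3]{CMR}.

\begin{lemma}\label{lem:forget}
Let $b,b'$ be probability vectors and let $z,w$ be words of positive probability, with $|z|=q$. The ratio of $bM_{zw}\one/bM_z\one$ to $b'M_{zw}\one/b'M_z\one$ lies in $[\sigma,1/\sigma]$ and differs from one by at most $\rho^q/\sigma$.
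\end{lemma}

\begin{proof}
Given $z$, the states form a Markov chain whose $i$th kernel is proportional to $M_{z_i}(x,x')(M_{z_{i+1:q}}\one)(x')$, whatever the initial law. Each row dominates $\sigma$ times the probability vector obtained on replacing $M_{z_i}(x,x')$ by its maximum over $x$. The two laws of the final state therefore differ by at most $\rho^q$ on any set. Integrate $M_w\one$, whose largest entry is at most $1/\sigma$ times its smallest.
\end{proof}

For probability vectors $p,q$ with average $s$ and $H^2=\sum(\sqrt p-\sqrt q)^2$, we have
\begin{equation}\label{eq:tri}
2H^2\le\sum(p-q)^2/s\le4H^2 .
\end{equation}
We recall that $H^2$ is jointly convex and decreases on taking marginals. It is also subadditive over successive experiments, each bounded uniformly in the outcomes of the earlier ones, because the lower bounds on the affinities $1-H^2/2$ multiply.

The next lemma is where the number of states enters. It is proved in Appendix \ref{app:matrix}.

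\begin{lemma}\label{lem:extra}
In the setting of Theorem \ref{th:hell}, for all $0<\gamma\le1$, all $n$ and all $\pi$,
\[
H_n^2(\pi)\le\Big(\frac{2K}{\sigma\gamma}\Big)^{cK}(1+\gamma)^n\delta^2 .
\]
\end{lemma}

\subsection{Restarting the chain}\label{app:restart}

Define
\[
\tilde M_a=\frac{(I-\tau\one\nu)M_a}{1-\tau},\qquad \tilde P(w)=\nu\tilde M_w\one .
\]
Each entry of $(1-\tau)\tilde M_a$ lies between $\sigma/2$ and $1$ times the largest entry in the same column of $M_a$, and $\sum_y\tilde M_{u,y}$ is stochastic. So $\tilde M$ is a $K$ state model satisfying Assumption \ref{as:mix} with $\sigma/2$. Quantities computed from it carry a tilde. We have
\[
\nu\tilde M_a=\nu M_a,\qquad M_a=(1-\tau)\tilde M_a+\tau\one\nu\tilde M_a .
\]
The original process can therefore be generated as follows. Before each step after the first, independently with probability $\tau$, the state is redrawn from $\nu$. The step is then made using $\tilde M$. The restarts divide the experiment into \emph{stretches}. Given the restart times and the earlier letters, each stretch is a new experiment on $\tilde P$ under some policy.

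\begin{lemma}\label{lem:stretch}
In the setting of Theorem \ref{th:hell}, with each model restarted from its own initial law, $\tilde H_n^2(\pi)\le C(1+\tau/2)^n\delta^2$ for all $n$ and $\pi$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:extra} for $\tilde P,\tilde Q$, with $\gamma=\tau/2$, it suffices to show $\tilde\delta^2\le C\delta^2$. Fix a sequence of $n=2K-1$ controls. Expanding the factors $I-\tau\one\nu$ gives
\[
\tilde P(w)=(1-\tau)^{-n}\sum_{F\subseteq\{1,\dots,n\}}(-\tau)^{|F|}P^F(w).
\]
Here $P^F(w)$ is the product of the $P$ probabilities of the pieces obtained by cutting $w$ before each position in $F$. The same formula holds for $Q$, and the absolute values of the coefficients sum to at most $3^n$. Subadditivity gives $H^2(P^F,Q^F)\le n\delta^2$.

Since $\tilde P(a)=P(a)$, \eqref{eq:compare} gives $P^F\le(2/\sigma^2)^n\tilde P$, and likewise for $Q$. Apply Minkowski's inequality to $\tilde P-\tilde Q$ with the weights $2/(\tilde P+\tilde Q)$, and use \eqref{eq:tri} on both sides. The result is $\tilde\delta^2\le2n(18/\sigma^2)^n\delta^2$.
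\end{proof}

\begin{proof}[Proof of Theorem \ref{th:hell}]
The restart times have the same law in both models. Condition on them by convexity, and add over stretches. The expected number of stretches of length $n$ is at most $T(1-\tau)^{n-1}$. As $(1-\tau)(1+\tau/2)\le1-\tau/2$,
\[
H_T^2(\pi)\le T\sum_{n\ge1}(1-\tau)^{n-1}C(1+\tau/2)^n\delta^2\le CT\delta^2.\qedhere
\]
\end{proof}

\subsection{Bounds on Fisher Information}\label{app:fisher}

The matrix inequalities can be checked one direction at a time, so from now on $\theta$ is scalar. Put $J=\max_{\mathbf u}\FI_{2K-1}(\mathbf u)$. We claim that for all $n$ and $\pi$,
\begin{equation}\label{eq:upper}
\FI_n(\pi)\le CnJ,\qquad \widetilde{\FI}_n(\pi)\le C(1+\tau/2)^nJ .
\end{equation}
Compare $(M,\nu)$ with $(M+\zeta\,\partial_\theta M,\ \nu+\zeta\,\partial_\theta\nu)$. An entry that vanishes at $\theta$ has zero derivative, being nonnegative. So for any $\sigma'<\sigma$ and small $\zeta$, the second pair is a model with the same zeros, satisfying Assumption \ref{as:mix} with $\sigma'$. As $\zeta\to0$ we have $4H_n^2/\zeta^2\to\FI_n$, and likewise with tildes. Theorem \ref{th:hell} and Lemma \ref{lem:stretch} give \eqref{eq:upper} with $\sigma'$ in place of $\sigma$. Now let $\sigma'\uparrow\sigma$.

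We next show that
\begin{equation}\label{eq:lower}
TJ\le C\,l^{2K-1}\FI_T(\pi_0)\qquad\text{for }T\ge2K-1 .
\end{equation}
Let $n=2K-1$, $N=T-n+1\ge T/n$ and $\bar J=\FI_n(\pi_0)\ge l^{-n}J$. Let $g(w)=\partial_\theta\log P(w)$, evaluated at the given parameter value, and consider the statistic $G=\sum_{t=1}^Ng(a_{t:t+n-1})$. Under $\pi_0$ the letters are stationary at all nearby parameter values, so $\partial_\theta EG=N\bar J$.

Take two blocks with $k\ge0$ steps between them, and condition on which of these steps are restarts. Each block keeps its stationary law, because $\nu$ is also stationary for $l^{-1}\sum_a\tilde M_a$. If there is a restart, the blocks are independent. The covariance of the two terms of $G$ is thus at most $(1-\tau)^k\bar J$, and $\operatorname{Var}G\le N(2n+2/\tau)\bar J$. The Cram\'er--Rao inequality gives $\FI_T(\pi_0)\ge N\bar J/(2n+2/\tau)$, which proves \eqref{eq:lower}.

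\begin{proof}[Proof of Theorem \ref{th:gain}]
For $T\ge2K-1$, combine \eqref{eq:upper} and \eqref{eq:lower}. For smaller $T$, use $\pi(w)\le1=l^T\pi_0(w)$.
\end{proof}

\subsection{Truncating the score}\label{app:score}

\begin{lemma}\label{lem:score}
For every policy, every $t$ and every $m\ge1$,
\[
E\hat s_t^2\le CmJ,\qquad E(s_t-\hat s_t)^2\le CJe^{-\sigma m/8}.
\]
\end{lemma}

The proof follows the usual pairing of smoothed terms \citep[Section 12.5]{CMR}, with the restart times replacing the states as missing data.

\begin{proof}
For $t\le m+1$ we have $\hat s_t=s_t$, and \eqref{eq:upper} applies. Otherwise let $k=t-m\ge2$. Given $h_{k-1}$, the law of $a_{k:t}$ is at most $1/\sigma$ times that of a new experiment of length $m+1$, by \eqref{eq:compare}. The first bound again follows from \eqref{eq:upper}.

For $j\le i$ put $\phi_{j,i}=\partial_\theta\log\tilde P(a_i|a_{j:i-1})$. For $g\le j\le i\le e$ put
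\[
\omega^{g,e}_{j,i}=\tau^{1\{j>g\}}(1-\tau)^{i-j}\,\frac{P(a_{g:j-1})\ \nu\tilde M_{a_{j:i}}M_{a_{i+1:e}}\one}{P(a_{g:e})},
\]
and set $\omega^{g,e}_{j,i}=0$ otherwise. In an experiment beginning at step $g$, this is the probability given $a_{g:e}$ that the stretch containing $i$ began at $j$. Write $P(a_{g:e})$ as an average over restart times of products of $\tilde P$ probabilities. The weights do not depend on $\theta$, so differentiation gives $\partial_\theta\log P(a_{g:e})=\sum_{j\le i}\omega^{g,e}_{j,i}\phi_{j,i}$. Hence
\begin{equation}\label{eq:diff}
s_t-\hat s_t=\sum_{1\le j\le i\le t}\Delta_{j,i}\phi_{j,i},\qquad \Delta=\omega^{1,t}-\omega^{1,t-1}-\omega^{k,t}+\omega^{k,t-1}.
\end{equation}

Under any policy, $\omega^{1,t}_{j,i}$ is the conditional probability given $h_t$ of the event $\mathcal E_{j,i}$ that the stretch containing $i$ began at $j$. This event has probability at most $(1-\tau)^{i-j}$. Given it and $h_{j-1}$, the mean of $\phi_{j,i}^2$ is one term of $\widetilde{\FI}_{i-j+1}$ for some policy. By \eqref{eq:upper},
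\begin{equation}\label{eq:term}
E(\omega^{1,t}_{j,i}\phi_{j,i})^2\le E\big[1_{\mathcal E_{j,i}}\phi_{j,i}^2\big]\le CJ(1-\tau/2)^{i-j}\le CJe^{-\sigma(i-j)/4}.
\end{equation}

Fix $j,i$ and compare the nonzero terms of $\Delta_{j,i}$.
\begin{itemize}
\item If $i<t$, then $\omega^{g,t-1}/\omega^{g,t}$ is a ratio as in Lemma \ref{lem:forget}, with $z=a_{i+1:t-1}$ and $w=a_t$.
\item If $j>k$, then $\omega^{k,e}/\omega^{1,e}=P(a_{j:e}|a_{1:j-1})/P(a_{j:e}|a_{k:j-1})$ is such a ratio, with $z=a_{k:j-1}$. If $j=k$, it is $1/\tau$ times such a ratio.
\end{itemize}
All four terms are therefore at most $2\sigma^{-3}\omega^{1,t}$. Pairing them in either of the two ways, or not at all, gives
\[
|\Delta_{j,i}|\le4\sigma^{-4}e^{-\sigma q}\,\omega^{1,t}_{j,i},\qquad q=\max(0,\ t-1-i,\ j-k).
\]
Now $2q+i-j\ge t-1-j+(j-k)_+=\max(t-j,m)-1$. By \eqref{eq:term}, the $(j,i)$ term of \eqref{eq:diff} has $L^2$ norm at most $(CJ)^{1/2}e^{-\sigma\max(t-j,m)/8}$. At most $x+1$ pairs have $t-j=x$, and
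\[
\sum_{x\ge0}(x+1)e^{-\sigma\max(x,m)/8}\le e^{-\sigma m/16}\sum_{x\ge0}(x+1)e^{-\sigma x/16}\le c\sigma^{-2}e^{-\sigma m/16}.
\]
Minkowski's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:pofi}]
Nothing is truncated if $T\le m+1$. Otherwise $T\ge2K-1$ by \eqref{eq:m}. Lemma \ref{lem:score}, the Cauchy--Schwarz inequality and \eqref{eq:lower} give
\begin{equation}\label{eq:trunc}
|\FI_T(\pi)-\POFI_{T,m}(\pi)|\le Cme^{-\sigma m/16}TJ\le Cl^{2K-1}me^{-\sigma m/16}\FI_T(\pi_0).
\end{equation}
Since $m^2e^{-\sigma m/32}\le c\sigma^{-2}$, a large enough constant in \eqref{eq:m} ensures that
\begin{equation}\label{eq:small}
Cl^{2K-1}m^2e^{-\sigma m/16}\le\varepsilon .
\end{equation}
This proves the theorem.
\end{proof}

\subsection{Efficiency of the dynamic program}\label{app:dp}

The recursion \eqref{eq:dp} solves the control problem in which letters are drawn from $P(a|W)$. We call this the window process, and write $\hat E_W$ for its expectation from $W$. Let $\eta=\rho^m/\sigma$. By \eqref{eq:m} we may assume that $m\eta\le1/2$, so that $(1+\eta)^m<2$. Lemma \ref{lem:forget} and \eqref{eq:compare} then show that, from any $W$, the window process gives a word $w$ of length at most $m$ a probability in
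\begin{equation}\label{eq:window}
\big[(\sigma/2)P(w),\ (2/\sigma)P(w)\big],
\end{equation}
apart from the policy weight.

Put $\psi=V_m$. We do not bound $\psi$ pointwise by a multiple of $J$, but we can bound its mean. By \eqref{eq:window} and \eqref{eq:compare},
\[
\psi(W_t)\le2\sigma^{-2}E\Big[\sum_{i=1}^m\hat s_{t+i}^2\,\Big|\,h_t\Big],
\]
where the true experiment is continued after time $t$ with the policy attaining $\psi(W_t)$. Lemma \ref{lem:score} gives a number $B=Cm^2J$ such that, for all policies, all $t$ and all $W$,
\begin{equation}\label{eq:psi}
E\psi(W_t)\le B,\qquad \hat E_W\psi(W')\le B .
\end{equation}
Here $W'$ is the window after $m$ steps. It consists of new letters only, so the second bound follows from the first with $t=m$ and from \eqref{eq:window}, after enlarging $B$.

The next argument is in the spirit of the bounds on relative values in \citet{Platzman}.

\begin{lemma}\label{lem:span}
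Let $\kappa=4/\sigma^2$. For each $n$ there is a number $v_n$ with $|V_n(W)-v_n|\le\psi(W)+\kappa B$ for all $W$.
\end{lemma}

\begin{proof}
For $n\le m$ take $v_n=0$ and set $U_n=0$. For $n>m$ let $U_n(W)$ be the maximum over policies of $\hat E_WV_{n-m}(W')$. Rewards are nonnegative, so $U_n\le V_n\le\psi+U_n$ for all $n$, and $\bar U_n=\max_WU_n(W)$ is nondecreasing in $n$.

Let $n>m$ and put $D=\psi+\bar U_{n-m}-V_{n-m}\ge0$. Choose a window $W^*$ and a policy, written as a function of the new letters, that attain $\bar U_n$. Under this policy,
\[
0\le\hat E_{W^*}D(W')=\hat E_{W^*}\psi(W')+\bar U_{n-m}-\bar U_n\le B .
\]
In particular $\bar U_n\le\bar U_{n-m}+B$. By \eqref{eq:window}, the same policy has $\hat E_WD(W')\le\kappa B$ from any $W$. Therefore
\[
\bar U_{n-m}-\kappa B\le\hat E_WV_{n-m}(W')\le V_n(W)\le\psi(W)+\bar U_{n-m}+B,
\]
and we take $v_n=\bar U_{n-m}$.
\end{proof}

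\begin{proof}[Proof of Theorem \ref{th:dp}]
The dynamic program is exact if $T\le m+1$, so let $T>m+1$. Run any policy $\pi$ on the true model. With $a=(u_{t-1},y)$, \eqref{eq:dp} gives
\[
V_{T-t+1}(W_{t-1})\ge\sum_yP(a|W_{t-1})\big\{(\partial_\theta\log P(a|W_{t-1}))^2+V_{T-t}(W_{t-1}\oplus a)\big\},
\]
with equality for $\pi_m^*$. By Lemma \ref{lem:forget}, $|P(a|W_{t-1})-P(a|h_{t-1})|\le\eta P(a|h_{t-1})$. Replace the weights $P(a|W_{t-1})$ in the sum by $P(a|h_{t-1})$. Both sets of weights sum to one, so we may subtract $v_{T-t}$ when estimating the change. By Lemmas \ref{lem:score} and \ref{lem:span} and \eqref{eq:psi}, its expected absolute value is at most
\[
\eta\,E\big[\hat s_t^2+\psi(W_t)+\kappa B\big]\le C\eta m^2J .
\]
Taking expectations and summing over $t$, we obtain
\[
\POFI_{T,m}(\pi)-C\eta m^2TJ\le V_T(\emptyset)\le\POFI_{T,m}(\pi_m^*)+C\eta m^2TJ .
\]
Together with \eqref{eq:trunc}, \eqref{eq:lower} and \eqref{eq:small}, this yields $\FI_T(\pi)-\FI_T(\pi_m^*)\le\varepsilon\FI_T(\pi_0)$. Finally, $\FI_T(\pi_0)\le\sup_\pi\FI_T(\pi)$.
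\end{proof}

\section{Products of Matrices}\label{app:matrix}

The purpose of this appendix is to prove Lemma \ref{lem:extra}.

\subsection{Comparing two norms}

\citet[Lemma 2]{Bochi} bounds a product of $d$ matrices of order $d$ in one Euclidean norm using their size in another, with a constant that does not depend on the two norms. \citet{Breuillard} gives related bounds with explicit constants. We start from Bochi's simultaneous diagonalization, but need versions for random matrices and for long products.

Let $|\cdot|_0$ and $|\cdot|_1$ be Euclidean norms on a space of row vectors of dimension at most $d$. For a random linear map $B$ taking finitely many values, put
\[
\|B\|_i=\sup_{z\ne0}(E|zB|_i^2)^{1/2}/|z|_i .
\]
This is the operator norm when $B$ is not random, and it is submultiplicative for independent maps.

\begin{lemma}\label{lem:norms}
Let $R\ge2$.
\begin{enumerate}
\item[(a)] If $B_1,\dots,B_n$ are independent copies of $B$, then
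\[
\|B_1\cdots B_n\|_1\le R^{d-1}\Big(\|B\|_0+\frac{\|B\|_1}{R-1}\Big)^n .
\]
\item[(b)] If $B_1,\dots,B_n$ are not random, $\chi\ge1$, and $\|B_i\cdots B_j\|_0\le\chi$ for all $i\le j$, then
\[
\|B_1\cdots B_n\|_1\le\chi R^{2(d-1)}\prod_{t=1}^n\Big(1+\frac{\chi(\chi+2\|B_t\|_1)}{R-1}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose coordinates in which $|\cdot|_1$ is the standard norm and $|z|_0=|zD|_1$, where $D$ is diagonal with entries $0<\lambda_1\le\lambda_2\le\cdots$. Put $G=R$ for (a) and $G=R^2$ for (b). Divide the indices into consecutive groups by cutting wherever $\lambda_{i+1}/\lambda_i>G$. Let $D_*$ be diagonal with first entry one, the same successive ratios as $D$ within groups, and ratio $R$ at each cut. The norm $|z|_*=|zD_*|_1$ satisfies
\begin{equation}\label{eq:star}
\|X\|_1\le G^{d-1}\|X\|_*\quad\text{for every }X .
\end{equation}
The norms $\|B\|_0$ and $\|B\|_*$ are the $\|\cdot\|_1$ norms of $B^{(0)}=D^{-1}BD$ and $B^{(*)}=D_*^{-1}BD_*$. The diagonal entries $e_i$ of $DD_*^{-1}$ are constant on groups and increase by a factor of at least $G/R$ at each cut. We have $B^{(*)}_{ij}=B^{(0)}_{ij}e_i/e_j$.

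Write $B=B^-+B^\circ+B^+$ for the blocks below, on and above the diagonal. A matrix supported on a single block diagonal has norm equal to the largest norm of its blocks. Conjugation by $D$ or $D_*$ shrinks a block $k$ places below the diagonal by a factor of at least $R^k$. Summing over $k$ gives
\begin{equation}\label{eq:below}
\|B^-\|_0,\ \|B^-\|_*\le\|B\|_1/(R-1).
\end{equation}
The same holds if the blocks of $B^-$ are first multiplied by scalars in $[0,1]$.

(a) Let $\Sigma$ be a diagonal matrix of random signs whose successive ratios are independent with means $e_i/e_{i+1}$. Averaging $\Sigma B^{(0)}\Sigma$ over $\Sigma$ gives a matrix $\hat B$ with entries $B^{(0)}_{ij}\min(e_i/e_j,e_j/e_i)$ and with $\|\hat B\|_1\le\|B\|_0$. It agrees with $B^{(*)}$ on and above the block diagonal. Below it, its entries are $B^{(*)}_{ij}(e_j/e_i)^2$. By \eqref{eq:below}, $\|B\|_*\le\|B\|_0+\|B\|_1/(R-1)$. Now use submultiplicativity and \eqref{eq:star}.

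(b) Suppose that in some operator norm $\|X_i\cdots X_j\|\le\chi\prod_{t=i}^jx_t$ for all $i\le j$, and $\|Y_t\|\le y_t$. Then
\begin{equation}\label{eq:perturb}
\|(X_i+Y_i)\cdots(X_j+Y_j)\|\le\chi\prod_{t=i}^j(x_t+\chi y_t),
\end{equation}
because a term of the expansion with $q$ factors $Y$ has at most $q+1$ runs of factors $X$. Apply this in $\|\cdot\|_0$ with $X_t=B_t$ and $Y_t=-B_t^-$. The resulting products are block triangular, and their block diagonal parts are $B_i^\circ\cdots B_j^\circ$. On block diagonal matrices $\|\cdot\|_0$ and $\|\cdot\|_*$ agree, so
\[
\|B_i^\circ\cdots B_j^\circ\|_*\le\chi\prod_{t=i}^j\Big(1+\frac{\chi\|B_t\|_1}{R-1}\Big).
\]
As $e_i$ increases by a factor of at least $R$ at each cut, summing over block diagonals gives $\|B_t^+\|_*\le\chi/(R-1)$. Apply \eqref{eq:perturb} in $\|\cdot\|_*$ with $X_t=B_t^\circ$ and $Y_t=B_t^-+B_t^+$, and finish with \eqref{eq:star}.
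\end{proof}

\subsection{From short experiments to long ones}

\begin{proof}[Proof of Lemma \ref{lem:extra}]
Let the two models be $(M,\nu)$ and $(M',\nu')$. Put $d=2K$, $A_a=M_a\oplus M_a'$ and $\alpha=(\nu,-\nu')$, so that
\[
f(w):=P(w)-Q(w)=\alpha A_w\one .
\]
Let $S=(P+Q)/2$. Letters with $S(a)=0$ have $A_a=0$ and are discarded. Let $|\cdot|_0$ be the standard norm on $\mathbb R^d$. A nonnegative $K\times K$ matrix has operator norm at most $\sqrt K$ times its largest row sum, so \eqref{eq:compare} gives
\begin{equation}\label{eq:A}
\|A_w\|_0\le b\,S(w),\qquad b=2\sqrt K/\sigma .
\end{equation}

\emph{Step 1: a distribution on the controls.} We use the argument of \citet{KW}. Let
\[
\Gamma_u=\sum_y\operatorname{vec}(A_{u,y})\operatorname{vec}(A_{u,y})^\top/S(u,y).
\]
Choose a probability $\mu$ maximizing the determinant of $\Gamma_\mu=\sum_u\mu(u)\Gamma_u$ on the span of the vectors $\operatorname{vec}(A_a)$. Differentiating towards a point mass gives $\operatorname{tr}(\Gamma_\mu^{-1}\Gamma_u)\le d^2$ on this span, and so $\Gamma_u\preceq d^2\Gamma_\mu$. Let $B=A_a/S(a)$, where $a=(u,y)$ is drawn with probability $\mu(u)S(a)$. Then $\|B\|_0\le b$, and for every nonnegative quadratic form $q$ on matrices,
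\begin{equation}\label{eq:kw}
\sum_yq(A_{u,y})/S(u,y)\le d^2Eq(B)\quad\text{for all }u .
\end{equation}

\emph{Step 2: a norm in which $\alpha$ is small.} Let $r=4d^2b$. Following the construction of \citet{RS}, define
\[
|z|_1^2=\sum_{n\ge0}r^{-2n}E(zB_1\cdots B_n\one)^2=(z\one)^2+r^{-2}E|zB|_1^2,
\]
with independent copies $B_i$ of $B$. The series converges since $r>b$. If $|z|_1=0$, then $z\one=0$, and \eqref{eq:kw} with $q(A)=|zA|_1^2$ shows that $|zA_a|_1=0$ for every $a$. We may therefore pass to the quotient by the null space of $|\cdot|_1$. The quotient of $|\cdot|_0$ is Euclidean, and \eqref{eq:A} remains true.

We have $\|B\|_1\le r$. Taking for $q$ the squared Hilbert--Schmidt norm with respect to $|\cdot|_1$, we get
\begin{equation}\label{eq:onestep}
\sum_y\|A_{u,y}\|_1^2/S(u,y)\le d^3r^2\quad\text{for all }u .
\end{equation}
Lemma \ref{lem:norms}(a) with $R=4d+1$ gives
\[
r^{-d}\|B_1\cdots B_d\|_1\le(4d+1)^{d-1}\Big(\frac1{4d^2}+\frac1{4d}\Big)^d\le\frac{e^{5/4}}{4d}<\frac12 .
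\]
The terms with $n\ge d$ thus make up at most a quarter of $|\alpha|_1^2$. The term with $n=0$ vanishes. For $1\le n<d$, \eqref{eq:compare} gives $S(w)\le(2/\sigma)^n\prod_iS(a_i)$, and so by \eqref{eq:tri},
\[
E(\alpha B_1\cdots B_n\one)^2=\sum_{\mathbf u}\mu^{\otimes n}(\mathbf u)\sum_{y_{1:n}}\frac{f(w)^2}{\prod_iS(a_i)}\le4(2/\sigma)^n\delta^2 .
\]
Since $2/(\sigma r^2)\le1/512$, we conclude that $|\alpha|_1\le\delta$.

\emph{Step 3: an arbitrary policy.} Draw the history from the law $\pi(w)S(w)$. Let $N$ be the first $t$ at which $P(h_t)/Q(h_t)\notin[1/2,2]$, or $n$ if that comes sooner. For $t\le N$ both models have posterior probability at least $1/3$ given $h_{t-1}$. By \eqref{eq:compare},
\[
S(w|h_{t-1}):=S(h_{t-1}w)/S(h_{t-1})\ge(2\sigma/3)S(w)\quad\text{for all }w .
\]
Put $X_t=A_{a_t}/S(a_t|h_{t-1})$. By \eqref{eq:A} and \eqref{eq:onestep},
\begin{align*}
\|X_i\cdots X_j\|_0&\le\chi:=3b/(2\sigma)&&\text{for }i\le j\le N,\\
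E\big[\|X_t\|_1^2\mid h_{t-1}\big]&\le\Lambda^2:=3d^3r^2/(2\sigma)&&\text{on }\{t\le N\}.
\end{align*}
Apply Lemma \ref{lem:norms}(b) along each path, with $R=1+3\chi(\chi+2\Lambda)/\gamma$. The event $\{t\le N\}$ is determined by $h_{t-1}$. On it, the $t$th factor of the product has conditional second moment at most $(1+\gamma/3)^2\le1+\gamma$. As $(f/S)(h_N)=\alpha X_1\cdots X_N\one$ and $|z\one|\le|z|_1$,
\[
E\,(f/S)^2(h_N)\le\delta^2\chi^2R^{4(d-1)}(1+\gamma)^n .
\]
We always have $|f/S|\le2$, and $|f/S|(h_N)\ge2/3$ if $N<n$. Hence, by \eqref{eq:tri},
\[
2H_n^2(\pi)\le E\,(f/S)^2(h_n)\le9E\,(f/S)^2(h_N).
\]
Both $\chi$ and $R$ are at most $(2K/(\sigma\gamma))^c$, which proves the lemma.
\end{proof}

\end{document}
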